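# Smoothness and the Number of Regions in Approximate Multiparametric Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many affine laws are needed to solve, within a suboptimality tolerance $\epsilon$, a program with $m$ parameters, $n$ variables, a jointly convex objective of class $C^k$ ($k\ge3$), and a polytope of feasible points. The error test of Bemporad and Filippi requires $\Omega(\epsilon^{-m/2})$ simplices whenever the value function is strongly convex. We show that no finite degree of smoothness lowers this exponent uniformly in $n$: there is a bound-constrained program that needs at least $\epsilon^{-\beta+o(1)}$ convex regions, with $\beta=\frac m2\big(1-(1-2/k)^{\lfloor n/m\rfloor}\big)$. On the other hand, $O(\epsilon^{-m/4-(2n+m)/(4k-8)})$ possibly overlapping simplices always suffice, without strong convexity or nondegeneracy. For analytic objectives the worst-case order is exactly $\epsilon^{-m/4}$. A second construction shows that, for $m\ge2$ and $m\ll n\ll mk$, the worst-case exponent is $m/4+(1+o(1))\,n/(2k)$.

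**Keywords:** multiparametric programming, convex programming, piecewise affine approximation, lower bounds

## 1. Introduction

An explicit solution of a parametric program is a list of regions of the parameter space, each carrying a simple law for the decision variables. In model predictive control (MPC) this list is stored in the controller, so its length decides whether the approach is usable.

Bemporad and Filippi [3] build such lists for jointly convex programs by interpolating optimizers over simplices. They accept a simplex when the affine interpolant $\bar V$ of the value function $V^*$ exceeds $V^*$ by at most $\epsilon$. If $V^*$ is strongly convex, an accepted simplex has diameter $O(\sqrt\epsilon)$, and $\Omega(\epsilon^{-m/2})$ simplices are needed. As observed in ([3], Remark 4.2), the test is conservative, because the returned law may cost much less than $\bar V$. Indeed, if the objective and the optimizer are twice continuously differentiable, the constraints are linear, and the active set is constant, then the true error on a simplex of diameter $h$ is $O(h^4)$. This suggests that a better method could reduce the number of regions to its square root on smooth problems.

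Earlier work treats two extreme situations. Without smoothness, the exponent $m/2$ is that of polytopal approximation [1, 5, 8]. For one parameter it appears in the analysis of the sandwich algorithm by Rote [19], and in that of approximate solution paths by Giesen et al. [11]; see also [17]. Faster rates were obtained by Liu and Grigas [16] and by Dong, Grigas and Gupta [7] for strongly convex problems with a smooth solution path, a setting close to classical sensitivity analysis [10].

Between these extremes, several qualitative pathologies are known. Every continuous law arises from a parametric convex program [2]. Partial minimization can destroy smoothness [15], and regularization paths of $C^k$ convex functions can have infinite length [4]. We know of no bounds showing what smoothness of the data, by itself, does to the number of regions.

In this paper we give such bounds for linear constraints. Let $\gamma(m,n,k)$ be the worst-case exponent of $1/\epsilon$ over $C^k$ jointly convex programs on polytopes, where regions are allowed to overlap. For $k\ge3$ we prove

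$$\frac m2\Big(1-\big(1-\tfrac2k\big)^{\lfloor n/m\rfloor}\Big)\ \le\ \gamma(m,n,k)\ \le\ \min\Big\{\frac m2,\ \frac m4+\frac{2n+m}{4k-8}\Big\}. \tag{1}$$

The excess over $m/4$ in the upper bound is asymptotically exact when $m\ge2$, $n/m\to\infty$ and $n/(mk)\to0$. Thus the square-root saving holds, up to a factor $\epsilon^{-o(1)}$, for every $C^\infty$ objective, however degenerate. But *the number of derivatives needed to secure any fixed part of it is proportional to $1+n/m$*. In MPC, $n$ grows with the horizon while $m$ stays fixed.

There are three main ideas.

(i) A chain of variables with rapidly decreasing weights multiplies oscillation frequencies while preserving smoothness and joint convexity. Chains of squared residuals occur in nonconvex optimization, in Nesterov's Chebyshev–Rosenbrock function (see [13]) and, with decreasing weights, in [9].

(ii) A jointly convex polynomial can have a flat valley that rotates with the parameters. This makes even very weak oscillations expensive to follow.

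(iii) Convexity of $V^*$ makes the suboptimality semiconcave. It is therefore enough to approximate the *graph* of a nearly optimal law, which we do with the parametrization method of Yomdin and Gromov [12, 20].

## 2. Multiparametric convex programming with linear constraints

Write $z=(x,\theta)\in\mathbb R^n\times\mathbb R^m$ and $\pi(z)=\theta$. We consider the program

$$(CP_\theta)\qquad V^*(\theta)=\min_x\{f(x,\theta):(x,\theta)\in Z\},\qquad Z\triangleq\{z:s_i(z)\ge0,\ i=1,\dots,p\}.$$

The functions $s_i$ are affine, $Z$ is bounded, and $\Theta\triangleq\pi(Z)$ is full-dimensional. The objective $f$ is jointly convex and of class $C^k$, with integer $k\ge3$, on an open convex neighborhood of $Z$. The *gap* at $z$ is $g(z)\triangleq f(z)-V^*(\theta)$.

**Definition 2.1.** An *$\epsilon$-piece* is a convex set $R\subseteq\Theta$ together with an affine function $\hat x$ such that $(\hat x(\theta),\theta)\in Z$ and $g(\hat x(\theta),\theta)\le\epsilon$ for all $\theta\in R$. We denote by $N(\epsilon)$ the least number of $\epsilon$-pieces covering $\Theta$.

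**Definition 2.2.** The *worst-case exponent* $\gamma(m,n,k)$ is the supremum, over all programs as above, of $\limsup_{\epsilon\to0}\log N(\epsilon)/\log(1/\epsilon)$.

Our lower bounds hold for arbitrary convex regions, and our upper bounds use simplices only. Throughout, $\epsilon$ is sufficiently small. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the program, but not on $\epsilon$. A prime on a vector denotes transposition.

Hoffman's bound [14] states that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix. Hence the convex function $V^*$ is Lipschitz on $\Theta$, and we extend it to a convex Lipschitz function on $\mathbb R^m$. On a compact convex neighborhood of $Z$, the gap $g$ is then Lipschitz and $g-C\|z\|^2$ is concave.

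**Lemma 2.1.** *Let $z,\tilde z\in Z$ satisfy $g(z)\le\epsilon$, $\|\tilde z-z\|^2\le\epsilon$, and $s_i(\tilde z)\le4s_i(z)+\epsilon$ for all $i$. Then $g(\tilde z)=O(\epsilon)$.*

**Proof:** The point $w=(4z-\tilde z)/3$ satisfies $s_i(w)\ge-\epsilon/3$, so its distance from $Z$ is $O(\epsilon)$. Since $g\ge0$ on $Z$, we have $g(w)\ge-C\epsilon$. As $z=(\tilde z+3w)/4$, concavity gives

$$g(z)\ge\tfrac14g(\tilde z)+\tfrac34g(w)-C\|\tilde z-w\|^2,$$

and the claim follows. □

**Lemma 2.2.** *If $Y\subseteq Z$ is a polytope with $\nu$ vertices and $g\le\epsilon$ on $Y$, then $\pi(Y)$ is covered by at most $2^\nu$ simplicial $\epsilon$-pieces.*

**Proof:** For each set of vertices whose projections are affinely independent, interpolate these vertices over the projected simplex. The graph of the interpolant lies in $Y$. The simplices cover $\pi(Y)$ by Carathéodory's theorem. □

## 3. Lower bounds

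In this section $Z=[-1,1]^{n+m}$, $D\triangleq[-2,2]^{n+m}$, $I\triangleq[-\frac12,\frac12]$, and

$$q\triangleq1-2/k.$$

We write $dF$ and $d^2F$ for the first and second derivatives of $F$ in an arbitrary direction $(dx,d\theta)$.

### 3.1. From a family of examples to a single program

**Definition 3.1.** A family of $C^\infty$ functions $F_\epsilon:D\to[0,\infty)$ is *admissible* if, with constants independent of $\epsilon$:

(a) the partial derivatives of $F_\epsilon$ of orders $0,\dots,k$ are bounded;

(b) $d^2F_\epsilon\ge c\,(dF_\epsilon)^2-C\|d\theta\|^2$;

(c) for every $\theta$, the function $F_\epsilon(\cdot,\theta)$ has a zero in $(-1,1)^n$.

The family has *exponent* $\beta$ if at least $c\,\epsilon^{-\beta}$ convex sets are needed to cover $I^m$, when each set must carry an affine law $\hat x$ with values in $[-1,1]^n$ and $F_\epsilon(\hat x(\theta),\theta)\le\epsilon$.

Properties (a) and (b) are preserved by sums with a fixed number of terms.

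**Lemma 3.1.** *If an admissible family of exponent $\beta$ exists, then there is a $C^k$ program on $Z$ such that $N(\epsilon)\ge\epsilon^{-\beta}/\log^C(1/\epsilon)$ for all small $\epsilon$.*

**Proof:** Take $\chi\in C^\infty(\mathbb R^m)$, supported in $(-1,1)^m$ and equal to $1$ on $I^m$. Let $G_i\triangleq\chi(\theta)^2F$, where $F=F_{2^{-i}}$, extended by zero in $\theta$. By (a) and (b),

$$d^2G_i\ge c\chi^2(dF)^2+4\chi\,d\chi\,dF-C\|d\theta\|^2\ge-\tfrac4c(d\chi)^2-C\|d\theta\|^2 .$$

Put $\rho_i=i^{-2}$ and choose disjoint cubes $\theta^i+\rho_i[-1,1]^m\subset\Theta$, for $i\ge i_0$. Define

$$f(x,\theta)\triangleq\Lambda\|\theta\|^2+\sum_{i\ge i_0}\rho_i^{k+1}\,G_i\big(x,(\theta-\theta^i)/\rho_i\big).$$

The series converges in $C^k(D)$, and $f$ is convex if $\Lambda$ is large. By (c), $V^*(\theta)=\Lambda\|\theta\|^2$, so the series equals the gap.

Given $\epsilon$, let $i$ be the largest index with $\rho_i^{k+1}2^{-i}\ge\epsilon$. Restricting a cover by $\epsilon$-pieces to $\theta^i+\rho_iI^m$ shows that $N(\epsilon)\ge c\,2^{i\beta}$. Finally, $2^{i+1}>\rho_{i+1}^{k+1}/\epsilon$ and $i\le\log_2(1/\epsilon)$. □

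### 3.2. An oscillating chain

Fix a $2$-periodic $C^\infty$ function $\psi$ with $|\psi|\le3/4$ and $\psi(t)=t$ on $I$. Let $L\ge1$ bound its first two derivatives, and let $A\triangleq24L^2$. Given a length $\ell\ge1$ and a small weight $a>0$, put

$$\omega_j\triangleq a^{-q^{\ell-j}/k},\qquad a_j\triangleq A^{-j}\omega_j^{-k}\qquad(j=0,\dots,\ell).$$

Since $kq=k-2$, these numbers satisfy

$$a_j\omega_j^2=a_{j-1}/A,\qquad a_\ell=A^{-\ell}a,\qquad M\triangleq\prod_{j=1}^\ell\omega_j=a^{-(1-q^\ell)/2}. \tag{2}$$

The *chain* driven by a scalar parameter $t=x_0$ is

$$H(x_1,\dots,x_\ell,t)\triangleq\sum_{j=1}^\ell a_ju_j^2,\qquad u_j\triangleq x_j-\psi(\omega_jx_{j-1}).$$

It vanishes when $x_j=\varphi_j(t)$ for all $j$, where $\varphi_0(t)=t$ and $\varphi_j=\psi(\omega_j\varphi_{j-1})$.

**Lemma 3.2.** *For fixed $\ell$, uniformly in small $a$:*

*(i) $H$ satisfies (a) and (b);*

*(ii) $|x_\ell-\varphi_\ell(t)|\le C\sqrt{H/a}$;*

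*(iii) $I$ contains at least $4^{-\ell}M$ disjoint intervals, called teeth, each of which $\varphi_\ell$ maps affinely onto $I$ with slope $M$.*

**Proof:** (i) The derivatives of $u_j^2$ up to order $k$ are $O(\omega_j^k)$, and $a_j\omega_j^k\le1$. This gives (a). For (b), put

$$E=\sum_{j=1}^\ell a_j(du_j)^2,\qquad X=\sum_{j=0}^\ell a_j(dx_j)^2 .$$

We have $(dx_j)^2\le2(du_j)^2+2L^2\omega_j^2(dx_{j-1})^2$. By (2) and $a_0\le1$, it follows that $X\le(dt)^2+2E+X/12$, and so $X\le2(dt)^2+4E$. Since $|u_j|\le3$,

$$d^2H=2E+2\sum_{j=1}^\ell a_ju_j\,d^2u_j\ \ge\ 2E-\frac{6L}{A}X\ \ge\ E-(dt)^2 .$$

Moreover, $H\le9\sum_{j\ge1}A^{-j}\le1$, so $(dH)^2\le4HE\le4E$.

(ii) Let $e_j=\sqrt{a_j}\,|x_j-\varphi_j(t)|$. Then $e_0=0$ and, by (2), $e_j\le\sqrt H+Le_{j-1}/\sqrt A\le\sqrt H+e_{j-1}/2$. Hence $e_\ell\le2\sqrt H$.

(iii) Suppose that $\varphi_{j-1}$ maps an interval affinely onto $I$. Then $\omega_j\varphi_{j-1}$ maps it onto $\omega_jI$. For small $a$, the latter contains at least $\omega_j/4$ translates of $I$ by even integers, and $\psi$ maps each of them onto $I$ with slope $1$. The claim follows by induction. □

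We use the following consequence twice. Suppose that an affine function is within $1/4$ of $\varphi_\ell(\theta_j)$ on a convex set $R$. Then

$$\text{the projection of $R$ on the $\theta_j$-axis meets at most three teeth.} \tag{3}$$

Otherwise a segment in $R$ would traverse two entire teeth. Along it, the affine function would be negative, then positive, then negative.

**Theorem 3.1.** *Let $k\ge3$ and $\ell=\lfloor n/m\rfloor\ge1$. There is a $C^k$ program on $[-1,1]^{n+m}$ such that, for all small $\epsilon$,*

$$N(\epsilon)\ge\epsilon^{-\frac m2(1-q^\ell)}\big/\log^C(1/\epsilon).$$

**Proof:** Let $F_\epsilon$ be the sum of $m$ chains of length $\ell$ in disjoint sets of variables, driven by $\theta_1,\dots,\theta_m$. Take $a=K\epsilon$, with $K$ a large constant. This family is admissible.

If $F_\epsilon\le\epsilon$, then by Lemma 3.2(ii) the last variable of chain $j$ is within $1/4$ of $\varphi_\ell(\theta_j)$. By (3), a region meets at most $3^m$ of the products of teeth, of which there are at least $cM^m$. By (2), the family has exponent $\frac m2(1-q^\ell)$, and Lemma 3.1 applies. □

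**Remark 3.1.** Theorem 3.1 also holds for polynomial laws of any fixed degree. Such a law changes sign a bounded number of times on a segment, so (3) holds with another constant in place of three.

### 3.3. A rotating valley

When $n\ll mk$, the exponent of Theorem 3.1 is below $m/4$. We now make the oscillations *multiply* the natural count $\epsilon^{-m/4}$.

**Theorem 3.2.** *Let $k\ge3$, and let $b,\ell$ be positive integers with $2b\le m$ and $b\ell+2\le n$. There is a $C^k$ program on $[-1,1]^{n+m}$ such that, for all small $\epsilon$,*

$$N(\epsilon)\ge\epsilon^{-\frac m4-\frac b4(1-q^\ell)}\big/\log^C(1/\epsilon).$$

**Proof:** Take $b$ chains $H_1,\dots,H_b$ of length $\ell$ and weight $a=\sqrt\epsilon$, in disjoint sets of variables, driven by $\theta_1,\dots,\theta_b$. Let $y=(y_1,\dots,y_b)$ collect their last variables. With two further variables $\xi,\zeta$, define

$$u\triangleq\xi-\frac{\|\theta\|^2}{8m},\qquad v\triangleq\zeta-\frac1{8m}\sum_{j=1}^b\theta_{b+j}\,y_j,\qquad w\triangleq128m+\|y\|^2,$$

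$$F_\epsilon\triangleq H_1+\dots+H_b+u^2+wv^2 .$$

We first prove admissibility. Properties (a) and (c) are clear. The term $u^2$ satisfies (b) because $d^2(u^2)\ge2(du)^2-C\|d\theta\|^2$. For the last term,

$$d^2(wv^2)=2w(dv)^2+2v^2\|dy\|^2+8v\,dv\,(y'dy)+2wv\,d^2v .$$

On $D$ we have $32\|y\|^2\le w$ and $|d^2v|\le\|d\theta\|\,\|dy\|$. Therefore

$$|8v\,dv\,(y'dy)|\le w(dv)^2+\tfrac12v^2\|dy\|^2,\qquad |2wv\,d^2v|\le\tfrac12v^2\|dy\|^2+2w^2\|d\theta\|^2 .$$

It follows that $d^2(wv^2)\ge w(dv)^2+v^2\|dy\|^2-C\|d\theta\|^2$. Since $d(wv^2)=2wv\,dv+2v^2y'dy$, property (b) holds.

We now compute the exponent. Put $\delta=\epsilon^{1/4}$, and call a *box* any product of $b$ teeth with $I^{m-b}$. The boxes are disjoint and have total volume at least $4^{-b\ell}$. Let $R$ be a convex set carrying an affine law with $F_\epsilon\le\epsilon$. Along this law,

$$|u|\le\delta^2,\qquad|v|\le\delta^2,\qquad\hat y_j(\theta)=\varphi_\ell(\theta_j)+O(\delta). \tag{4}$$

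By (3), $R$ meets at most $3^b$ boxes. Let $R_0$ be its intersection with one of them, and let $e$ be the difference of two points of $R_0$.

On the segment joining these points, parametrized by $[0,1]$, both $u$ and $v$ are quadratic polynomials bounded by $\delta^2$. Their leading coefficients are thus $O(\delta^2)$. For $u$ this gives $\|e\|=O(\delta)$. By (4), the increment of $\hat y_j$ along the segment is $Me_j+O(\delta)$. So for $v$ it gives

$$\sum_{j=1}^be_{b+j}\big(Me_j+O(\delta)\big)=O(\delta^2).$$

Consequently, the quadratic form

$$e'Qe\triangleq2M\sum_{j=1}^be_je_{b+j}+\sum_{j>2b}e_j^2,\qquad Q=Q',\quad|\det Q|=M^{2b},$$

is $O(\delta^2)$ in absolute value on $R_0-R_0$.

Suppose that $R_0$ has positive volume, and let $T$ map the unit ball onto the John ellipsoid of the closure of $R_0-R_0$. Then $\|T'QT\|=O(\delta^2)$, so $(\det T)^2M^{2b}=O(\delta^{2m})$. Hence $\operatorname{vol}R_0=O(\delta^mM^{-b})$, and covering the boxes takes at least $c\,\delta^{-m}M^b$ regions. By (2), $M=\epsilon^{-(1-q^\ell)/4}$, and Lemma 3.1 completes the proof. □

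**Remark 3.2.** For large $\Lambda$, the quartic polynomial $f=u^2+\Lambda\|\theta\|^2$ is jointly convex on $D$. By the argument just given, its $\epsilon$-pieces have diameter $O(\epsilon^{1/4})$. Thus $N(\epsilon)\ge c\,\epsilon^{-m/4}$ occurs for every $m,n\ge1$ with a polynomial objective.

## 4. Upper bounds

We return to an arbitrary polytope $Z$.

### 4.1. Two covering tools

The first tool is a version for functions of the covering by Macbeath regions in [1]. We include a proof based on Caffarelli's centered sections [6].

**Lemma 4.1.** *Let $u:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, let $G\subseteq[-\Lambda,\Lambda]^m$, and let $0<\delta\le1$. Then $G$ is covered by $O(\delta^{-m})$ parallelepipeds $E$ of diameter $O(\delta)$, each centered at a point $\tau\in G$, such that*

$$u(\sigma)-u(\tau)-\zeta'(\sigma-\tau)\le2\delta^2\qquad\text{for all }\sigma\in E,\ \zeta\in\partial u(\tau). \tag{5}$$

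*The constants depend only on $m$ and $\Lambda$.*

**Proof:** Let $w=u+\|\cdot\|^2$. For $\tau\in G$ consider the affine functions $l(\sigma)=w(\tau)+\delta^2+\xi'(\sigma-\tau)$. The integral $\int(l-w)_+$ is a finite, differentiable and coercive function of $\xi$. At a minimizer $\xi_\tau$ its gradient vanishes, which means that $\tau$ is the centroid of $S_\tau\triangleq\{w\le l\}$. By the classical property of centroids,

$$\tau-S_\tau\subseteq m(S_\tau-\tau),\qquad\text{hence}\qquad S_\tau-S_\tau\subseteq(m+1)(S_\tau-\tau). \tag{6}$$

The concave function $l-w$ is nonnegative on $S_\tau$ and equals $\delta^2$ at $\tau$. By (6), its maximum $h_\tau$ lies in $[\delta^2,(m+1)\delta^2]$. Let $c_\tau$ be the maximizer. Then $\xi_\tau\in\partial w(c_\tau)$ and $S_\tau=\{D_\tau\le h_\tau\}$, where

$$D_\tau(\sigma)\triangleq w(\sigma)-w(c_\tau)-\xi_\tau'(\sigma-c_\tau)\ge\|\sigma-c_\tau\|^2 .$$

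In particular, $S_\tau$ has diameter $O(\delta)$, and $c_\tau$ and $\xi_\tau$ are bounded.

Divide $G$ into $O(\delta^{-m})$ classes, according to the cell of a $\delta$-grid that contains $c_\tau+\xi_\tau$. Let $\tau,\rho$ belong to one class. Since

$$0\le D_\rho(c_\tau)+D_\tau(c_\rho)=(\xi_\tau-\xi_\rho)'(c_\tau-c_\rho),$$

both $c_\tau-c_\rho$ and $\xi_\tau-\xi_\rho$ are $O(\delta)$, and $D_\rho(c_\tau)=O(\delta^2)$. For $\sigma\in S_\tau$ we get

$$D_\rho(\sigma)=D_\tau(\sigma)+D_\rho(c_\tau)+(\xi_\tau-\xi_\rho)'(\sigma-c_\tau)=O(\delta^2).$$

By convexity, $S_\tau\subseteq c_\rho+C(S_\rho-c_\rho)$. The same holds with $\tau$ and $\rho$ exchanged.

Fix $\rho$ and put $W=S_\rho-S_\rho$. The class of $\rho$ lies in $c_\rho+CW$. By (6), $\tau+cW\subseteq S_\tau$ for every $\tau$ in the class. John's theorem gives a symmetric parallelepiped $\Pi$ with $\Pi\subseteq cW\subseteq m\Pi$. Choose a maximal subset of the class whose pairwise differences lie outside $\Pi$. By a volume comparison it has $O(1)$ points $\tau$, and the sets $E=\tau+\Pi\subseteq S_\tau$ cover the class.

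Finally, the left-hand side of (5) is at most

$$u(\sigma)+u(2\tau-\sigma)-2u(\tau)\le w(\sigma)+w(2\tau-\sigma)-2w(\tau)\le2l(\tau)-2w(\tau)=2\delta^2.\qquad□$$

Apply the lemma to $u=V^*$ and $G=\Theta$, triangulate each $E\cap\Theta$, and interpolate optimizers at the vertices. The interpolant is feasible and costs at most $\bar V$ ([3], Proposition 3.1), while $\bar V-V^*\le2\delta^2$ by (5). This recovers the classical order

$$N(\epsilon)=O(\epsilon^{-m/2}). \tag{7}$$

The second tool is quoted from [12, 20] and, in the subanalytic case, from [18]. Let $U\triangleq(0,1)^m$.

**Lemma 4.2 (Yomdin–Gromov, Pila–Wilkie).** *Consider a semialgebraic, or globally subanalytic, family of sets of dimension at most $m$, all contained in a fixed cube. There is a constant $J$ such that each set is the union of the images of at most $J$ maps of class $C^2$ on $U$, whose partial derivatives of orders one and two are bounded by $J$.*

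### 4.2. The general construction

Replacing $f$ by polynomials to accuracy $\epsilon$ would roughly double the excess exponent. We use accuracy of about $\sqrt\epsilon$, and treat the remainder by Lemma 4.1.

**Theorem 4.1.** *For every program $(CP_\theta)$ of class $C^k$, $k\ge3$, the set $\Theta$ is covered by*

$$O\big(\epsilon^{-\frac m4-\frac{2n+m}{4k-8}}\big)$$

*simplicial $\epsilon$-pieces.*

**Proof:** For $k=3$ this follows from (7). For $k\ge4$, put

$$r\triangleq\epsilon^{1/(2k-4)},\qquad\delta\triangleq r^{(k-3)/2}.$$

Cover $Z$ by $O(r^{-n-m})$ closed cubes of side $r$ that meet $Z$. Fix one of them, $B$, with center $z_B$, and let $B^+$ be the concentric cube of side $3r$. Let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at $z_B$. With $\eta\triangleq Cr^k$, the partial derivatives of $f-P$ of order $j=0,1,2$ are bounded by $\eta r^{-j}$ on $B^+$. Note that

$$r\delta^2=\sqrt\epsilon,\qquad\eta\delta^2/r=O(\epsilon),\qquad\delta\le\epsilon^{1/8}. \tag{8}$$

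We shall cover the parameters that have an optimal point in $B$ by $O(\delta^{-m})$ simplicial $O(\epsilon)$-pieces, with constants independent of $B$. After rescaling $\epsilon$ this proves the theorem, because $r^{-n-m}\delta^{-m}=\epsilon^{-m/4}r^{-n-m/2}$.

*Step 1: a moving polytope containing the local optimizers.* For $\theta\in\pi(Z\cap B^+)$ let $X(\theta)\triangleq\{x:(x,\theta)\in Z\cap B^+\}$. Let $V_B(\theta)$ and $W(\theta)$ be the minima of $f(\cdot,\theta)$ and of $P(\cdot,\theta)$ over $X(\theta)$. The compact set

$$K(\theta)\triangleq\{x\in X(\theta):P(x,\theta)\le W(\theta)+2\eta\}$$

contains every minimizer of $f(\cdot,\theta)$ over $X(\theta)$. By convexity, $f\le W+3\eta$ on the convex hull of $K(\theta)$. Hence $0\le P-W\le4\eta$ there.

In the affine hull of $K(\theta)$, choose a simplex of maximal volume with vertices in $K(\theta)$. Let $T(\theta)$ consist of the points of this affine hull whose barycentric coordinates lie in $[-1,1]$. By maximality, $K(\theta)\subseteq T(\theta)$. The polynomial $P(\cdot,\theta)-W(\theta)$ is bounded by $4\eta$ on the simplex. By the equivalence of norms on polynomials of bounded degree, applied in barycentric coordinates, it is $O(\eta)$ on $T(\theta)$.

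The polytope $T(\theta)\cap X(\theta)$ has at most $\nu=O(1)$ vertices. List them, with repetitions if needed, as $x^1(\theta),\dots,x^\nu(\theta)$, and put $z^j(\theta)=(x^j(\theta),\theta)$. For $\mu$ in the standard simplex $\Delta\subset\mathbb R^\nu$, let $z_\mu\triangleq\sum_j\mu_jz^j$. Then

$$V_B(\theta)=\min_{\mu\in\Delta}f(z_\mu(\theta)),\qquad\frac{P(z_\mu(\theta))-W(\theta)}\eta=\sum_{|\alpha|=k-1}b_\alpha(\theta)\,\mu^\alpha. \tag{9}$$

The homogeneous representation on the right is unique. It is bounded on $\Delta$, so the coefficients $b_\alpha$ are $O(1)$.

*Step 2: smooth coordinates.* Regard $z_B$, $r$, $\eta$, $\epsilon$ and the coefficients of $P$ as additional variables. By semialgebraic choice, the selections in Step 1 can be made semialgebraic jointly in these variables and in $\theta$. The images of the maps

$$\theta\mapsto\Big(\frac{z^j(\theta)-z_B}r,\ \ b_\alpha(\theta),\ \ \big(s_i(z^j(\theta))+\epsilon\big)^{1/10}\Big)_{i,j,\alpha} \tag{10}$$

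therefore belong to one bounded semialgebraic family of sets of dimension at most $m$. Lemma 4.2 covers each image by $O(1)$ charts.

Fix a chart. Since $z^1$ determines $\theta$, all the above quantities become functions of $\tau\in U$. The first and second derivatives of $z^j$ are $O(r)$, and those of the other components of (10) are $O(1)$. Hence

$$h_\mu(\tau)\triangleq\frac{f(z_\mu(\tau))-W(\theta(\tau))}\eta=\sum_\alpha b_\alpha(\tau)\mu^\alpha+\frac{(f-P)(z_\mu(\tau))}\eta$$

has bounded first and second derivatives, uniformly in $\mu\in\Delta$.

*Step 3: freezing the weights.* For a large constant $\Lambda$, the functions $u_\mu(\tau)=\Lambda\|\tau\|^2-h_\mu(\tau)$ are convex and uniformly Lipschitz on $U$. Extend $u=\max_\mu u_\mu$ to a convex function on $\mathbb R^m$ with the same Lipschitz constant. Let $G$ be the set of $\tau\in U$ for which $(CP_{\theta(\tau)})$ has an optimal point in $B$. Apply Lemma 4.1 to $u$ and $G$, and let $E$ be one of the resulting parallelepipeds, with center $\tau^0\in G$.

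By Step 1, some $\mu\in\Delta$ makes $z_\mu(\tau^0)$ an optimal point lying in $B$. Fix this $\mu$ and write $z(\tau)=z_\mu(\tau)$. We have $u_\mu\le u$ on $U$, with equality at $\tau^0$. Thus $\nabla u_\mu(\tau^0)\in\partial u(\tau^0)$. Since $u_\mu$ lies above its tangent, (5) gives $u-u_\mu\le2\delta^2$ on $E\cap U$. By (9), this says that

$$f(z(\tau))-V_B(\theta(\tau))\le2\eta\delta^2\qquad(\tau\in E\cap U).$$

For such $\tau$, the distance from $z(\tau)$ to $B$ is $O(r\delta)\le r/2$. Move $z(\tau)$ a fraction $\lambda=r/(2\operatorname{diam}Z)$ of the way toward an optimal point of $(CP_{\theta(\tau)})$. The new point lies in $Z\cap B^+$, so convexity gives $V_B(\theta(\tau))\le f(z(\tau))-\lambda g(z(\tau))$. By (8),

$$g(z(\tau))\le2\eta\delta^2/\lambda=O(\epsilon)\qquad(\tau\in E\cap U). \tag{11}$$

*Step 4: enclosing the patch in a polytope.* Each function $(s_i(z^j)+\epsilon)^{1/10}$ is at least $\epsilon^{1/10}$ and varies by $O(\epsilon^{1/8})$ on $E\cap U$. Hence $s_i(z^j)+\epsilon$ varies by at most a factor $2$ there, and so does the convex combination $s_i(z(\tau))+\epsilon$.

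Let $\bar z$ be the first-order Taylor polynomial of $z$ at $\tau^0$. By (8), $\|z-\bar z\|\le C_1\sqrt\epsilon$ on $E\cap U$. Define $Y$ as the set of $\tilde z\in Z$ such that

$$\tilde z\in\bar z\big(E\cap[0,1]^m\big)+C_1\sqrt\epsilon\,[-1,1]^{n+m},\qquad s_i(\tilde z)\le2\big(s_i(z(\tau^0))+\epsilon\big)\quad(i=1,\dots,p).$$

This is a polytope with $O(1)$ vertices, and it contains $z(E\cap U)$. Conversely, each $\tilde z\in Y$ is within $O(\sqrt\epsilon)$ of some $z(\tau)$ with $\tau\in E\cap U$, and it satisfies $s_i(\tilde z)\le4s_i(z(\tau))+4\epsilon$. By (11) and Lemma 2.1, $g=O(\epsilon)$ on $Y$. By Lemma 2.2, the set $\theta(E\cap U)$ is covered by $O(1)$ simplicial $O(\epsilon)$-pieces.

Every parameter with an optimal point in $B$ equals $\theta(\tau)$ for some chart and some $\tau\in G$. There are $O(1)$ charts and $O(\delta^{-m})$ parallelepipeds in each, as required. □

**Proposition 4.1.** *If $f$ is real analytic near $Z$, then $\Theta$ is covered by $O(\epsilon^{-m/4})$ simplicial $\epsilon$-pieces. This order cannot be improved in general.*

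**Proof:** The restriction of $f$ to $Z$ is globally subanalytic, so there is a globally subanalytic selection $z(\theta)$ of optimal points. Apply Lemma 4.2 to the images of $\theta\mapsto\big(z(\theta),((s_i(z(\theta))+\epsilon)^{1/10})_i\big)$, which form a family indexed by $\epsilon$. Divide the domain of each chart into $O(\epsilon^{-m/4})$ cubes $E$ of side at most $\delta=\epsilon^{1/4}$. Now (11) holds trivially, and Step 4 applies with $r=1$. Sharpness is Remark 3.2. □

### 4.3. Complexity analysis

Theorems 3.1 and 4.1, together with (7), prove (1). Theorem 3.2 shows how accurate the upper bound is.

**Theorem 4.2.** *Let $k\ge3$.*

*(i) For fixed $m$ and $k$, $\gamma(m,n,k)\to m/2$ as $n\to\infty$. For fixed $m$ and $n$, $\gamma(m,n,k)\to m/4$ as $k\to\infty$.*

*(ii) For each $\lambda\in(\frac14,\frac12)$, the least $k\ge3$ with $\gamma(m,n,k)\le\lambda m$ lies between two positive multiples of $1+n/m$. The factors depend only on $\lambda$.*

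*(iii) If $n>m\ge2$, then $\gamma(m,n,k)>m/4$ and*

$$\frac{n-m}{2k}\Big(1-\frac{3n}{mk}\Big)\ \le\ \gamma(m,n,k)-\frac m4\ \le\ \frac{n+m/2}{2k-4}.$$

*In particular, $\gamma-m/4\sim n/(2k)$ when $n/m\to\infty$ and $n/(mk)\to0$.*

**Proof:** Part (i) follows from (1) and Remark 3.2.

For (ii), the upper bound in (1) is at most $\lambda m$ once $k\ge2+(1+2n/m)/(4\lambda-1)$. Conversely, since $q\le e^{-2/k}$, the lower bound forces $2\lfloor n/m\rfloor/k\le\ln\frac1{1-2\lambda}$.

For (iii), apply Theorem 3.2 with $b=\lfloor m/2\rfloor$ and $\ell=\lfloor(n-2)/b\rfloor\ge1$. We have $b\ell\ge n-m$, $\ell\le3n/m$, and $1-q^\ell\ge\frac{2\ell}k\big(1-\frac\ell k\big)$. These give the lower bound, which is trivial if $3n\ge mk$. The upper bound is Theorem 4.1. □

For example, with two parameters and twenty variables, some $C^4$ program needs more than $\epsilon^{-0.999}$ regions for all small $\epsilon$. Every analytic program $(CP_\theta)$ with two parameters needs only $O(\epsilon^{-1/2})$.

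## 5. Consequences for other classes of multiparametric problems

We briefly examine the two further classes treated in [3].

### 5.1. Multiparametric semidefinite programming

Linearity of the constraints cannot be dropped from Theorem 4.1 and Proposition 4.1. Consider the elementary problem

$$\min_x\ x\qquad\text{subject to}\qquad\begin{bmatrix}x&\theta'\\ \theta&I_m\end{bmatrix}\succcurlyeq0,\qquad\theta\in[-1,1]^m .$$

A feasible $\epsilon$-optimal affine law satisfies $0\le\hat x(\theta)-\|\theta\|^2\le\epsilon$. A convex region carrying such a law has diameter $O(\sqrt\epsilon)$, so $\Omega(\epsilon^{-m/2})$ regions are needed.

### 5.2. Multiparametric geometric programming

Consider a posynomial objective under monomial equality and inequality constraints. Assume that, in logarithmic coordinates, the feasible set is bounded and has a full-dimensional projection on the parameters. The transformed problem is an instance of $(CP_\theta)$ with an analytic objective. By Proposition 4.1, a feasible solution within a factor $1+\epsilon$ of the optimum is given by $O(\epsilon^{-m/4})$ monomial laws, each valid on a simplex in logarithmic coordinates. The optimizer need not be unique.

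## 6. Conclusions

We have examined how much can be gained, for smooth linearly constrained programs, by controlling the true suboptimality instead of the bound used in [3]. For analytic objectives, the worst-case number of regions drops from order $\epsilon^{-m/2}$ to order $\epsilon^{-m/4}$. For $C^k$ objectives, the gain in the exponent is almost complete when $k\gg1+n/m$, and it almost disappears when $k\ll n/m$.

Two questions remain open. First, our bounds do not determine $\gamma(m,n,k)$ exactly, and they leave a substantial gap when $n$ is comparable to $mk$. Second, the upper bounds assert the existence of simplicial covers. We do not know whether the same orders can be reached by an efficient recursive algorithm that produces a tree-structured partition.

## References

1. S. Arya, G.D. da Fonseca, and D.M. Mount, "Optimal approximate polytope membership," in Proc. 28th ACM-SIAM Symposium on Discrete Algorithms, pp. 270–288, 2017.
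2. M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," IEEE Trans. Automatic Control, vol. 53, pp. 1963–1967, 2008.
3. A. Bemporad and C. Filippi, "An algorithm for approximate multiparametric convex programming," Computational Optimization and Applications, vol. 35, pp. 87–108, 2006.
4. J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," Mathematical Programming, vol. 195, pp. 553–603, 2022.
5. E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra," Siberian Mathematical Journal, vol. 16, pp. 852–853, 1975.
6. L.A. Caffarelli, "Boundary regularity of maps with convex potentials," Communications on Pure and Applied Mathematics, vol. 45, pp. 1141–1151, 1992.
7. Q. Dong, P. Grigas, and V. Gupta, "Beyond discretization: Learning the optimal solution path," in Proc. 28th AISTATS, 2025. arXiv:2410.14885.
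8. R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," Journal of Approximation Theory, vol. 10, pp. 227–236, 1974.
9. J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," arXiv:2311.13738, 2023.
10. A.V. Fiacco, *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, 1983.
11. J. Giesen, J.K. Mueller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in Advances in Neural Information Processing Systems, pp. 2105–2113, 2012.
12. M. Gromov, "Entropy, homology and semialgebraic geometry," Astérisque, vol. 145–146, pp. 225–240, 1987.
13. M. Gürbüzbalaban and M.L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," Nonlinear Analysis, vol. 75, pp. 1282–1289, 2012.
14. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, vol. 49, pp. 263–265, 1952.
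15. C.O. Kiselman, "How smooth is the shadow of a smooth convex body?" Journal of the London Mathematical Society, vol. 33, pp. 101–109, 1986.
16. H. Liu and P. Grigas, "New methods for parametric optimization via differential equations," preprint, 2023.
17. E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, "Safe grid search with optimal complexity," in Proc. 36th ICML, 2019. arXiv:1810.05471.
18. J. Pila and A.J. Wilkie, "The rational points of a definable set," Duke Mathematical Journal, vol. 133, pp. 591–616, 2006.
19. G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," Computing, vol. 48, pp. 337–361, 1992.
20. Y. Yomdin, "$C^k$-resolution of semialgebraic mappings. Addendum to 'Volume growth and entropy'," Israel Journal of Mathematics, vol. 57, pp. 301–317, 1987.
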